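\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{procedure}{Procedure}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Pow}{\operatorname{Pow}}
\newcommand{\ind}{\mathbf{1}}

\title{Weighted Holm Procedures Under Arbitrary Dependence: Maximal Power, Admissibility, and Uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The weighted Holm procedure (WHP) controls the familywise error rate (FWER) whatever the dependence among the $p$-values. Li and Guo recently showed that none of its critical values can be raised. We prove that WHP is most powerful among \emph{all} procedures with this guarantee, including randomized and non-monotone ones: for every number of hypotheses, level, and weight vector, it is the unique maximizer of average power against a finite mixture of independent normal alternatives. Hence WHP is admissible both for inclusion of rejection sets and for comparison of power functions. In particular, Holm's procedure is admissible, as had been conjectured. With equal weights, Holm's procedure is exactly most powerful against a whole class of exchangeable normal-means models, which at small levels includes models with power bounded away from one. Finally, every FWER-controlling procedure that contains the weighted alternative Holm procedure (WAP) is contained in WHP. This removes the restriction on the weights from the known optimality result for WAP.
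\end{abstract}

\section{Introduction}

When hypotheses are of unequal importance and the joint distribution of their $p$-values is unknown, the familywise error rate (FWER) is commonly controlled by one of two step-down methods. The weighted Holm procedure (WHP) of \citet{holm} tests in order of weighted $p$-values, and the alternative (WAP) of \citet{bh} tests in order of raw $p$-values. \citet{liguo} proved that WHP makes every rejection that WAP makes. Their optimality theorem (Theorem~6.1) states that no critical value of WHP can be raised, and they obtain the same conclusion for WAP when the ratio of the smallest to the largest weight is at least the level $\alpha$. These results compare WHP only with other step-down procedures. They leave open whether a procedure of another form could reject more, or could trade some rejections for others and gain power at every alternative.

\smallskip
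For equal weights, \citet{gs} showed that Holm's procedure dominates a general class of monotone step-down procedures, and \citet{gordon} showed that it cannot be enlarged within a class of monotone procedures that need not be stepwise. \citet{ghs} related admissibility to closed testing and suggested, without proof, that Holm's procedure has no improvement under arbitrary dependence. \citet{hemerik} still records its admissibility as a conjecture. Admissibility has also been studied for tests of a single intersection hypothesis, where the Bonferroni test is admissible (see \citealp{vww}), and for false discovery rate control with e-values \citep{sunwang}. These results all compare decisions pointwise, and so do not identify a procedure of maximal power.

\smallskip
Power itself has been optimized in other settings. \citet{spjotvoll} did so under a bound on the expected number of false rejections, and \citet{lrs} proved maximin properties among monotone rules. When the joint law of the $p$-values is specified, \citet{rosset} and \citet{dubey} maximize average power by linear programming duality, and the resulting procedures can be much more powerful than Holm's. We use duality too, in the form of least favorable distributions \citep{ls}. In our problem, however, there is an FWER constraint for every dependence structure, and the main task is to construct the structures that are binding.

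\smallskip
Our main result, Theorem~\ref{main}, is that WHP uniquely maximizes average power against a suitable mixture of normal alternatives, with no restriction on the form of the competitor. The result is exact and holds for all $m$, $\alpha$, and weights. It implies the optimality theorem of Li and Guo, the conjectured admissibility, and the stronger property of admissibility in power. For equal weights the mixture need not be tailored to the procedure (Theorem~\ref{equal}). We also show that WHP is the largest valid extension of WAP (Theorem~\ref{wapthm}).

Section~\ref{prelim} fixes notation. Sections~\ref{secwhp} and~\ref{secwap} state the results for WHP and WAP, Section~\ref{concl} discusses their scope, and Section~\ref{proofs} contains the proofs.

\section{Preliminaries}\label{prelim}

\subsection{Basic notation}

We test $H_1,\ldots,H_m$, $m\ge2$, at level $\alpha\in(0,1)$, using $p$-values $P_1,\ldots,P_m$ and fixed weights $w_i>0$. The letters $I,J$ denote nonempty subsets of $M=\{1,\ldots,m\}$. We write $(x,p_{-j})$ for the vector $p$ with its $j$th coordinate set to $x$, and ``a.e.'' refers to Lebesgue measure.

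A \emph{procedure} is any measurable, possibly randomized, rule that assigns a rejection set $R\subseteq M$ to $p\in[0,1]^m$. We refer to it by $\phi=(\phi_1,\ldots,\phi_m)$, where $\phi_i(p)$ is the probability that $i\in R$. Let $\mathcal U_I$ be the set of absolutely continuous laws on $(0,1)^m$ under which $P_l$ is uniform for every $l\in I$.

\begin{definition}[Validity]
A procedure is valid if $\Pr_Q(R\cap I\ne\varnothing)\le\alpha$ for every $I$ and every $Q\in\mathcal U_I$.
\end{definition}

\citet{liguo} require FWER control under every joint law with super-uniform null $p$-values. Any such procedure is valid, so our class of competitors contains theirs.

\subsection{The two procedures}

Put $a_i^I=\alpha w_i/\sum_{l\in I}w_l$ for $i\in I$, and $a_*=\min_i a_i^M$. Then
\begin{equation}\label{levels}
\sum_{i\in I}a_i^I=\alpha,\qquad a_i^I>a_i^J>0\quad\text{for } i\in I\subsetneq J,
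\end{equation}
and all these critical values lie in $[a_*,\alpha]$.

\begin{procedure}[WHP and WAP]
Start from $I=M$. Select the $j\in I$ that minimizes $p_j/w_j$ (WHP) or $p_j$ (WAP). If $p_j\le a_j^I$, reject $H_j$, delete $j$ from $I$, and repeat while hypotheses remain. Otherwise stop.
\end{procedure}

We denote WHP by $\phi^*$. It is the closure of the weighted Bonferroni tests \citep{wk}; that is,
\begin{equation}\label{closure}
\phi_i^*=\ind\{r_i\le1\},\qquad r_i(p)=\max_{I\ni i}q_I(p),\qquad q_I(p)=\min_{j\in I}\frac{p_j}{a_j^I}.
\end{equation}

\subsection{Average power}

An \emph{alternative} $s$ specifies a nonempty set $S_s$ of false nulls and a product density $h_s(p)=\prod_l h_{s,l}(p_l)$ on $(0,1)^m$. Here $h_{s,l}=1$ for $l\notin S_s$, and $h_{s,l}$ is a positive nonincreasing probability density for $l\in S_s$. A \emph{prior} $\Pi$ gives probabilities $\pi_s$ to finitely many alternatives. With $\omega_s=\pi_s/|S_s|$, the average power is
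\[
\Pow_\Pi(\phi)=\sum_s\pi_s\,\mathbb E_s\frac{|R\cap S_s|}{|S_s|}=\sum_{i=1}^m\int\phi_i u_i,
\qquad u_i=\sum_{s:\,i\in S_s}\omega_s h_s .
\]
We call WHP \emph{uniquely most powerful} against $\Pi$ if $\Pow_\Pi(\phi)<\Pow_\Pi(\phi^*)$ for every valid $\phi$ that is not a.e.\ equal to $\phi^*$.

In a \emph{normal alternative}, $P_l=1-\Phi(Z_l)$ for independent $Z_l\sim N(\mu_l,1)$ with $\mu_l\ge0$, and $H_l$ is false when $\mu_l>0$. A mean $\theta$ gives the $p$-value density
\[
g_\theta(x)=\exp(\theta z_x-\theta^2/2),\qquad z_x=\Phi^{-1}(1-x).
\]

\section{Optimality of WHP among all procedures}\label{secwhp}

\subsection{Arbitrary weights}

\begin{theorem}\label{main}
For every $m\ge2$, every $\alpha\in(0,1)$, and all positive weights, there is a prior on $m2^{m-1}$ normal alternatives against which WHP is uniquely most powerful.
\end{theorem}

Since $\Pow_\Pi$ is a weighted mean of average powers, the following is immediate.

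\begin{corollary}\label{adm}
A valid procedure that is not a.e.\ equal to WHP has strictly smaller average power than WHP at one of these alternatives. In particular, if $\phi$ is valid and $\phi\ge\phi^*$ a.e., then $\phi=\phi^*$ a.e.
\end{corollary}

Raising a critical value of WHP adds rejections on an open set, so the second assertion contains Theorem~6.1 of \citet{liguo}. With equal weights it is the admissibility of Holm's procedure. The first assertion also covers competitors whose rejection regions are not nested with those of WHP.

\subsection{Equal weights}

For Holm's unweighted procedure, the same conclusion holds simultaneously for a large class of familiar models.

\begin{theorem}\label{equal}
Fix $m\ge2$ and $\bar\alpha,\beta,\rho\in(0,1)$. There is a constant $\theta_0=\theta_0(m,\bar\alpha,\beta,\rho)>0$ such that, at every level $\alpha\le\bar\alpha$, Holm's procedure is uniquely most powerful against each model of the following form:
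\begin{enumerate}
\item[(i)] the set of false nulls has a permutation-invariant law on the nonempty subsets of $M$, with probability at least $\rho$ for each subset;
\item[(ii)] given this set, the $p$-values are independent, uniform for true nulls, and have density $g=\int g_\theta\,d\Lambda(\theta)$ for false nulls, where $\Lambda$ is any probability distribution on
\[
\{\theta:\ \theta\ge\theta_0,\ \Phi(\theta-z_{\alpha/m})\ge\beta\}.
\]
\end{enumerate}
\end{theorem}

The quantity $\Phi(\theta-z_{\alpha/m})$ is the power of a single Bonferroni comparison. Because $\theta_0$ does not depend on $\alpha$, the theorem is not limited to power near one. For instance, for all sufficiently small $\alpha$ it applies to the effect size $\theta=z_{\alpha/m}$, at which this power is $1/2$.

\begin{remark}\rm
Some lower bound on the signal is necessary. Rejecting everything with probability $\alpha$ is valid and has average power $\alpha$. As $\theta\to0$, the average power of Holm's procedure tends to a limit below $\alpha$.
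\end{remark}

\subsection{A sufficient condition}

Both theorems follow from a criterion that does not involve normality. For $i,j\in I$, let $C_{I,i,j}$ be the set of $p\in(0,1)^m$ such that
\[
\frac{p_j}{a_j^I}<\frac{p_l}{a_l^I}\ \text{ for } l\in I\setminus\{j\},
\qquad q_J(p)<q_I(p)\ \text{ for } J\ni i,\ J\ne I.
\]
On this cell, the decision of WHP on $H_i$ is determined by the comparison of $p_j$ with $a_j^I$. Define
\[
F_{I,i,j}=\{p_{-j}:(a_j^I,p_{-j})\in C_{I,i,j}\},\qquad
O_{I,j}=\{p_{-j}:p_l>a_l^I\text{ for } l\in I\setminus\{j\}\}.
\]
These sets satisfy
\begin{equation}\label{faces}
F_{I,i,j}\subseteq O_{I,j},\qquad O_{I,j}\cap\{p_k<a_*\text{ for } k\notin I\}\subseteq F_{I,j,j}.
\end{equation}
For the second inclusion, note that $q_I=1$ at such a point, that $q_J\le a_j^I/a_j^J<1$ if $j\in J\subsetneq I$, and that $q_J<1$ if $J\not\subseteq I$.

Given a prior and a number $\delta>0$, set
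\begin{align*}
\psi_{I,j}&=\sum_{i\in I}\int_{F_{I,i,j}}u_i(a_j^I,p_{-j})\,dp_{-j},\\
A_I&=\sum_s\sum_{i\in S_s\cap I}\omega_s h_{s,i}(a_i^I)\prod_{k\in I\setminus\{i\}}\min\{1,h_{s,k}(a_k^I)\},\\
B_{I,j}&=\sum_{s:\,S_s\cap I=\{j\}}\omega_s h_{s,j}(a_j^I)\,\Pr\nolimits_s(P_k<e^{-\delta}a_*\text{ for all } k\notin I).
\end{align*}
Informally, $\psi_{I,j}$ is the rate at which power grows when $a_j^I$ is raised.

\begin{theorem}\label{criterion}
Let $\delta,\eta>0$ and $K\ge1$ satisfy
\begin{equation}\label{constants}
\eta\le\frac{(1-\alpha)^2}{m^2\,2^{m+2}K},\qquad \delta e^\delta\alpha\le\eta,
\end{equation}
and put $\mathcal W=[e^{-\delta}a_*,e^\delta\alpha]$. Then WHP is uniquely most powerful against any prior with the following properties.
\begin{enumerate}
\item[(C1)] For each $I$, the value $\psi_{I,j}$ is the same for all $j\in I$.
\item[(C2)] Each false-null density $h$ satisfies $\delta xh(x)\le\eta$ for $x\in\mathcal W$, and $h(e^dx)\le\eta^{d/\delta}h(x)$ whenever $d\ge0$ and $x,e^dx\in\mathcal W$.
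\item[(C3)] $0<A_I\le KB_{I,j}$ for all $I$ and $j\in I$.
\end{enumerate}
\end{theorem}

By \eqref{constants}, $e^\delta\alpha\le\alpha+\eta<1$, so $\mathcal W\subset(0,1)$. Condition (C1) is a closed-testing analogue of the equal-slope rule of \citet{spjotvoll}. Condition (C2) asks that a false-null density fall substantially over intervals of small probability. Condition (C3) asks that alternatives with a single false null in $I$ not be negligible.

\begin{remark}\rm
The proofs of Theorems~\ref{main} and~\ref{criterion} use only \eqref{levels} and \eqref{closure}. Both theorems therefore hold for every closed weighted Bonferroni procedure satisfying \eqref{levels}. This includes the graphical procedures of \citet{bretz} with positive initial levels summing to $\alpha$ and positive off-diagonal transition coefficients summing to one in each row.
\end{remark}

\section{Optimality of WAP}\label{secwap}

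WAP is contained in WHP \citep[Theorem~3.1]{liguo}. The next result shows that every other valid extension of WAP is contained in WHP as well.

\begin{theorem}\label{wapthm}
Let the positive weights be arbitrary.
\begin{enumerate}
\item[(i)] If $\phi$ is valid and $\phi\ge\phi^{\rm WAP}$ a.e., then $\phi\le\phi^*$ a.e.
\item[(ii)] If $\phi$ controls the FWER under all joint laws with super-uniform null $p$-values and $\phi\ge\phi^{\rm WAP}$ everywhere, then $\phi\le\phi^*$ everywhere.
\item[(iii)] No critical value of WAP can be raised without losing validity.
\end{enumerate}
\end{theorem}

Part (ii) also shows that, in the super-uniform model, WHP cannot be enlarged at even one point. Part (iii) removes the condition $\min_iw_i/\max_iw_i\ge\alpha$ from Proposition~6.2 of \citet{liguo}.

\smallskip
\textit{Thus the critical values of WAP are always sharp, and WHP is its only admissible extension.}

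\section{Conclusion}\label{concl}

For each choice of weights and level, WHP is the exact solution of a power maximization problem over all procedures that control the FWER under arbitrary dependence. Any different procedure with the same guarantee loses power at some independent normal alternative. The FWER constraint is part of this statement. We make no claim about admissibility under losses that count type~I and type~II errors, as studied by \citet{cs}.

\smallskip
The constants in \eqref{constants} were chosen to keep the proof short, and the resulting $\theta_0$ is large. Theorem~\ref{equal} therefore does not settle whether Holm's procedure is most powerful for a given moderate effect at $\alpha=0.05$. Finding the smallest possible $\theta_0$ remains open.

\section{Proofs}\label{proofs}

\subsection{Proof of Theorem \ref{main}}

We verify the conditions of Theorem~\ref{criterion}. For $k\in J$, let $s=(J,k)$ be the normal alternative with $\mu_k=\theta$, $\mu_l=0$ for $l\in J\setminus\{k\}$, and $\mu_l=2\theta$ for $l\notin J$. There are $m2^{m-1}$ such pairs. Take
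\[
\omega_{J,k}=y_{J,k}/g_\theta(a_k^J),
\]
with $y_{J,k}>0$ to be chosen. Conditions (C1)--(C3) are unaffected by a common rescaling of the $\omega_s$, so normalization can be ignored.

As $\theta\to\infty$, for fixed $x<x'$ and $x''$ in $(0,1)$,
\begin{equation}\label{limits}
g_\theta(x)\to0,\quad \frac{g_\theta(x')}{g_\theta(x)}\to0,\quad
\frac{\int_x^1g_\theta}{g_\theta(x)}\to0,\quad \frac{g_{2\theta}(x'')}{g_\theta(x)}\to0.
\end{equation}
The third limit follows from the second by dominated convergence. We take $\theta$ so large that all marginal densities are at most $1$ on $[a_*,1)$.

\smallskip
\noindent\textbf{Step 1. Condition (C1).}
We have $\psi=\Gamma y$, where the entry of the square matrix $\Gamma$ in row $(I,j)$ and column $s=(J,k)$ is
\[
\frac{h_{s,j}(a_j^I)}{g_\theta(a_k^J)}\sum_{i\in S_s\cap I}\Pr\nolimits_s(P_{-j}\in F_{I,i,j}).
\]
If $I\not\subseteq J$, some coordinate in $I$ has mean $2\theta$. By \eqref{faces}, the entry is then at most $m\,g_{2\theta}(a_*)/g_\theta(\alpha)\to0$. If $I\subseteq J$, then $S_s\cap I\subseteq\{k\}$, and \eqref{faces} and \eqref{limits} give four cases:
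\begin{itemize}
\item if $k\notin I$, the entry is zero;
\item if $k\in I\setminus\{j\}$, it is at most $\int_{a_k^J}^1g_\theta\big/g_\theta(a_k^J)\to0$;
\item if $k=j$ and $I\ne J$, it is at most $g_\theta(a_j^I)/g_\theta(a_j^J)\to0$;
\item if $(J,k)=(I,j)$, it tends to $\prod_{l\in I\setminus\{j\}}(1-a_l^I)\in[1-\alpha,1]$.
\end{itemize}
Thus $\Gamma$ tends to an invertible diagonal matrix. For large $\theta$, let $y$ solve $\Gamma y=(1,\ldots,1)^\top$. Then (C1) holds, and each coordinate of $y$ has a limit in $[1,(1-\alpha)^{-1}]$. In particular, $y$ is eventually positive.

\smallskip
\noindent\textbf{Step 2. Conditions (C2) and (C3).}
Fix $K=2m/(1-\alpha)$, take $\eta$ equal to its bound in \eqref{constants}, and put $\delta=\eta/2$. Then \eqref{constants} holds.

In $A_I$, a term with $I\not\subseteq J$ is at most $y_{J,k}\,g_{2\theta}(a_*)/g_\theta(\alpha)$. A term with $I\subseteq J$ has $i=k$ and equals $y_{J,k}\,g_\theta(a_k^I)/g_\theta(a_k^J)$. Hence
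\[
0<A_I=\sum_{k\in I}y_{I,k}+o(1)\le\frac m{1-\alpha}+o(1).
\]
The alternative $(I,j)$ alone gives $B_{I,j}\ge1-o(1)$, so (C3) holds for large $\theta$.

With $\tau(z)=\{1-\Phi(z)\}/\Phi'(z)$, direct calculation gives
\begin{equation}\label{mills}
xg_\theta(x)=\tau(z_x)\,\Phi'(z_x-\theta),\qquad
-\frac{d\log g_\theta(x)}{d\log x}=\theta\,\tau(z_x).
\end{equation}
As $\theta\to\infty$, these tend to $0$ and $\infty$ respectively, uniformly on compact subsets of $(0,1)$. So (C2) holds for both $g_\theta$ and $g_{2\theta}$ when $\theta$ is large. Fixing one sufficiently large $\theta$ completes the proof. \hfill$\square$

\subsection{Proof of Theorem \ref{equal}}

Here $a_i^I=\alpha/|I|$ and $a_*=\alpha/m$, and (C1) holds by symmetry. Put
\[
K=\frac m\rho\Big(\frac2\beta\Big)^{m-1},\qquad \eta=\frac{(1-\bar\alpha)^2}{m^2\,2^{m+2}K}\le\frac\beta2.
\]

\noindent\textbf{Step 1. Condition (C2).}
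This condition is preserved by mixtures. It suffices to verify it for every permitted $g_\theta$, with $\delta$ depending on $\alpha$ but not on $\theta$.

First take $\delta=2\log(1/\eta)$, so that $\eta^{d/\delta}=e^{-d/2}$. As $\alpha\to0$, we have $z_{\alpha/m}\to\infty$ and $z_x/z_{\alpha/m}\to1$ uniformly on $\mathcal W$. Also $z\tau(z)\to1$ as $z\to\infty$. Hence there is $\alpha_1\in(0,\bar\alpha)$ such that
\[
\delta e^\delta\alpha\le\eta,\qquad \delta\tau(z_x)\le\eta,\qquad \theta\tau(z_x)\ge1/2
\]
for all $\alpha<\alpha_1$, $x\in\mathcal W$, and $\theta\ge z_{\alpha/m}+\Phi^{-1}(\beta)$. By \eqref{mills}, both \eqref{constants} and (C2) hold at these levels.

For $\alpha\in[\alpha_1,\bar\alpha]$, take instead $\delta=\eta/2$. Then \eqref{constants} holds, and $\mathcal W$ lies in the fixed compact interval $[e^{-\delta}\alpha_1/m,\bar\alpha+\eta]\subset(0,1)$. By \eqref{mills}, (C2) holds for all $\theta\ge\theta_0$, with $\theta_0$ independent of $\alpha$.

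\smallskip
\noindent\textbf{Step 2. Condition (C3).}
Since $\sum_s|S_s|\omega_s=1$, we have $0<A_I\le g(\alpha/|I|)$. By (C2),
\[
\int_0^{e^{-\delta}a_*}g\ \ge\ \int_0^{a_*}g-\eta\ \ge\ \beta/2.
\]
The alternative with false nulls $(M\setminus I)\cup\{j\}$ therefore gives
\[
B_{I,j}\ge(\rho/m)\,g(\alpha/|I|)\,(\beta/2)^{m-1}\ge A_I/K.
\]
Theorem~\ref{criterion} now applies. \hfill$\square$

\subsection{Proof of Theorem \ref{criterion}}

We construct one least favorable law in each class $\mathcal U_I$. By the following lemma, it is enough to bound marginals from above.

\begin{lemma}\label{fill}
Let $\nu\ge0$ be a function on $(0,1)^m$ with integral $n$, whose marginal densities satisfy $\nu_l\le1$ for $l\in I$. Put $\gamma=0$ if $n=1$, and otherwise put
\[
\gamma(p)=(1-n)^{1-|I|}\prod_{l\in I}\{1-\nu_l(p_l)\}.
\]
Then $\nu+\gamma$ is the density of a law in $\mathcal U_I$.
\end{lemma}

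\noindent Indeed, each factor $1-\nu_l$ integrates to $1-n$, so the $l$th marginal of $\gamma$ is $1-\nu_l$ a.e.

\smallskip
For fixed $i$, the cells $C_{I,i,j}$ are disjoint. They also cover almost every $p$. To see this, discard the null set on which $p_j/a_j^I=p_l/a_l^J$ for some $j\ne l$ and some $I\ni j$, $J\ni l$. If two distinct sets $I,J\ni i$ attained $r_i(p)$, their minima would be attained at one index $j$ with $a_j^I=a_j^J$. By \eqref{levels}, neither set would contain the other. But then \eqref{levels} would give $q_{I\cup J}(p)>r_i(p)$, which is impossible.

In Steps 1--4 we fix $I$ and abbreviate $a_l=a_l^I$, $A=A_I$, $F_{i,j}=F_{I,i,j}$, and $O_j=O_{I,j}$. Let $c=c_I$ be the common value in (C1), and let $D=m^22^m$. Thus
\begin{equation}\label{small}
4DK\eta\le(1-\alpha)^2,\qquad \eta\le1/64.
\end{equation}

\noindent\textbf{Step 1. Geometry near the critical values.}
For $j\in I$ and $0<d\le\delta$, let
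\[
X_j(d)=\{p_{-j}:|\log(p_k/a_k^J)|\le d\text{ for some } k\ne j\text{ and some } J\ni k\}.
\]
If $|t|\le d$ and $p_{-j}\notin X_j(d)$, then
\begin{equation}\label{stable}
(e^ta_j,p_{-j})\in C_{I,i,j}\iff p_{-j}\in F_{i,j}.
\end{equation}
Indeed, the left side says that $p_l>e^ta_l$ for $l\in I\setminus\{j\}$, and that each $J\ni i$ other than $I$ contains a $k$ with $p_k<e^ta_k^J$, where $p_j=e^ta_j$. For $k=j$ this comparison does not involve $t$. Outside $X_j(d)$, all the other comparisons have the same outcome as at $t=0$.

Next let
\[
E_j=\{p_{-j}:p_l>e^\delta a_l\text{ for } l\in I\setminus\{j\},\ \ p_k<e^{-\delta}a_*\text{ for } k\notin I\}.
\]
Suppose that $p_{-j}\in E_j$ and $p_j=e^{-d}a_j$ with $d>0$. Then $q_I=e^{-d}$, while $q_J<e^{-d}$ for $j\in J\subsetneq I$ and $q_J<e^{-\delta}$ for $J\not\subseteq I$. Consequently
\begin{equation}\label{deep}
p\in C_{I,j,j}\ \text{ if } d<\delta,\qquad r_j(p)\le e^{-\delta}\ \text{ if } d\ge\delta.
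\end{equation}

Let $v_j=\sum_{s:\,S_s\cap I=\{j\}}\omega_sh_s$. This is part of the sum defining $u_j$, and it does not depend on $p_l$ for $l\in I\setminus\{j\}$. Using \eqref{faces}, (C3), and the inequality $\prod_l(1-x_l)\ge1-\sum_lx_l$ for $x_l\in[0,1]$, we obtain
\begin{equation}\label{lower}
c\ge\int_{F_{j,j}}v_j(a_j,\cdot)\ge\frac{(1-\alpha)A}{K},\qquad
b_j:=\int_{E_j}v_j(a_j,\cdot)\ge\frac{(1-\alpha)A}{2K}.
\end{equation}
The second bound uses $1-e^\delta\alpha\ge1-\alpha-\eta\ge(1-\alpha)/2$.

\smallskip
\noindent\textbf{Step 2. Three estimates.}
Let $\bar u_i(p)$ be $u_i$ evaluated after replacing $p_k$ by $\max\{p_k,a_k\}$ for all $k\in I$, and let $\bar u=\sum_{i\in I}\bar u_i$. These functions are nonincreasing in each coordinate. We claim that, for $l\in I$ and $0<d\le\delta$,
\begin{equation}\label{est}
\int\bar u(a_l,\cdot)\le DA,\qquad
\int_{X_l(d)}\bar u(a_l,\cdot)\le DA\eta\,\frac d\delta,\qquad
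\int_{O_l}\bar u(e^\delta a_l,\cdot)\le DA\eta.
\end{equation}

Write $A_{s,i}$ for the summands of $A$. For $k\in I$, the factor $h_{s,k}(\max\{p_k,a_k\})$ is bounded both by $h_{s,k}(p_k)$ and by the constant $h_{s,k}(a_k)$. It is therefore at most $\min\{1,h_{s,k}(a_k)\}$ times a probability density, which is either $h_{s,k}$ or uniform.

Consider the term of $\bar u(a_l,\cdot)$ indexed by $s$ and $i\in S_s\cap I$. If $l\in S_s$, it is at most $A_{s,l}$ times a product of such densities. If $l\notin S_s$, we use the constant bound in coordinate $i$ and obtain $A_{s,i}$ times such a product. These coefficients sum to at most $(m+1)A$, which proves the first estimate.

By (C2) and \eqref{constants}, each of the densities gives mass at most $\eta t/\delta$ to any interval $[x,e^tx]\subseteq\mathcal W$. The set $X_l(d)$ is a union of at most $(m-1)2^{m-1}$ slabs over such intervals with $t=2d$. Since $(m+1)(m-1)2^m\le D$, the second estimate follows.

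For the third, a term with $l\in S_s$ integrates to at most $\eta A_{s,l}$, by (C2). A term with $l\notin S_s$ integrates over $O_l$ to at most $2\eta A_{s,i}$, because
\[
\int_{a_i}^1h_{s,i}\le(e^\delta-1)a_i\,h_{s,i}(a_i)+h_{s,i}(e^\delta a_i)\le2\eta\,h_{s,i}(a_i).
\]
The total is at most $(m+2)A\eta\le DA\eta$.

\smallskip
\noindent\textbf{Step 3. The multipliers.}
For $i,j\in I$, put $G_{i,j}(d)=F_{i,j}\setminus X_j(d)$ if $0<d<\delta$, and $G_{i,j}(d)=\varnothing$ if $d\ge\delta$. Let
\[
\Delta_j(d)=c-\sum_{i\in I}\int_{G_{i,j}(d)}u_i(a_j,\cdot).
\]
By (C1), $0\le\Delta_j(d)\le c$. Since $u_i(a_j,\cdot)=\bar u_i(a_j,\cdot)$ on $F_{i,j}$, \eqref{est} gives $c\le DA$, and $\Delta_j(d)\le DA\eta d/\delta$ for $d<\delta$. By \eqref{small} and \eqref{lower}, the ratio $\Delta_j(d)/b_j$ is thus at most $d/\delta$ for $d<\delta$, and at most $1/(2\eta)$ for $d\ge\delta$. In both cases
\begin{equation}\label{deficit}
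\Delta_j(d)/b_j\le\eta^{-\min\{d/\delta,1\}}-1.
\end{equation}

For $i\in I$ we define $\lambda_{I,i}=\lambda_i^{(1)}+\lambda_i^{(2)}+\lambda_i^{(3)}$ as follows. First,
\[
\lambda_i^{(1)}(p)=u_i(p)\,\ind\Big\{q_I(p)>1,\ p\in\bigcup_{j\in I}C_{I,i,j}\Big\}.
\]
The other two parts vanish unless exactly one $j\in I$ has $p_j<a_j$. In that case write $p_j=e^{-d}a_j$ and set
\begin{align*}
\lambda_i^{(2)}(p)&=u_i(a_j,p_{-j})\,\ind\{p_{-j}\in G_{i,j}(d)\},\\
\lambda_i^{(3)}(p)&=\frac{\Delta_j(d)}{b_j}\,v_j(a_j,p_{-j})\,\ind\{i=j,\ p_{-j}\in E_j\}.
\end{align*}
At such a point, monotonicity of the densities and (C2) give
\[
u_i(p)\ge u_i(a_j,p_{-j})+\ind\{i=j\}\big(\eta^{-\min\{d/\delta,1\}}-1\big)v_j(a_j,p_{-j}).
\]
Hence $\lambda_i^{(2)}+\lambda_i^{(3)}\le u_i$, by \eqref{deficit}.

After carrying out this construction for every $I$, we have
\begin{equation}\label{dual}
\sum_{I\ni i}\lambda_{I,i}=u_i\ \text{ a.e.\ on }\{r_i>1\},\qquad
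\sum_{I\ni i}\lambda_{I,i}\le u_i\ \text{ on }\{r_i\le1\}.
\end{equation}
To verify this, note that the first parts vanish on $\{r_i\le1\}$ and sum to $u_i$ a.e.\ on $\{r_i>1\}$, because the cells form an a.e.\ partition. If the second or third part for $I$ is nonzero at $p$, then \eqref{stable} and \eqref{deep} leave two possibilities. Either $e^{-\delta}<r_i(p)<1$ and $p\in C_{I,i,j}$ for some $j$, or $r_i(p)\le e^{-\delta}$ and $p_{-i}\in E_i$. In the latter case $I=\{i\}\cup\{l:p_l>a_*\}$. In each case $p$ and $i$ determine $I$, so at most one set contributes. This proves \eqref{dual}.

\smallskip
\noindent\textbf{Step 4. The marginals.}
For $l\in I$, let $f_l$ be the $l$th marginal density of $\sum_{i\in I}\lambda_{I,i}$. We show that
\begin{equation}\label{marg}
f_l=c\ \text{ on }(0,a_l),\qquad f_l<c\ \text{ on }(a_l,1).
\end{equation}

\noindent\emph{Case $x<a_l$.} Only the second and third parts with $j=l$ contribute, and $f_l(x)=c$ by the definitions of $\Delta_l$ and $b_l$. The second and third parts thus have total mass $\sum_{j\in I}ca_j=\alpha c$. They are exactly the parts of $\lambda_{I,i}$ on which $\phi_i^*=1$, so
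\begin{equation}\label{tight}
\sum_{i\in I}\int\phi_i^*\lambda_{I,i}=\alpha c.
\end{equation}

\noindent\emph{Case $x=e^da_l$ with $0<d\le\delta$.} When $p_l=x$, the third part vanishes. The first two parts have disjoint supports and sum to at most $\bar u_i$. Moreover, they vanish unless $p_{-l}\in F_{i,l}\cup X_l(d)$, for the following reasons.
\begin{itemize}
\item For the first part on $C_{I,i,l}$, this is \eqref{stable}.
\item For the first part on $C_{I,i,j}$ with $j\ne l$, we have $1<p_j/a_j<e^d$, so $p_{-l}\in X_l(d)$.
\item For the second part, $p_j=e^{-d'}a_j$ with $j\ne l$ and $p_{-j}\notin X_j(d')$. This forces $d'<d$, so again $p_{-l}\in X_l(d)$.
\end{itemize}
By (C2), $v_l(x,\cdot)\le\eta^{d/\delta}v_l(a_l,\cdot)$, and all other terms of the $u_i$ are nonincreasing. Using (C1), \eqref{lower}, and \eqref{est}, we get
\begin{align*}
f_l(x)&\le\sum_{i\in I}\int_{F_{i,l}}u_i(x,\cdot)+\int_{X_l(d)}\bar u(a_l,\cdot)\\
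&\le c-(1-\eta^{d/\delta})\frac{(1-\alpha)A}{K}+DA\eta\,\frac d\delta\ <\ c.
\end{align*}
The last inequality follows from \eqref{small} and the concavity bound $1-\eta^{d/\delta}\ge(1-\eta)d/\delta\ge d/(2\delta)$.

\smallskip
\noindent\emph{Case $x>e^\delta a_l$.} The first part is supported on $p_{-l}\in O_l$ and the second on $p_{-l}\in X_l(\delta)$. By \eqref{est}, each contributes at most $DA\eta$ to $f_l(x)$. For each $j\in I\setminus\{l\}$, the function $\lambda_j^{(3)}$ has mass at most $ca_j$, and its $l$th marginal is constant on $(e^\delta a_l,1)$. Since $e^\delta\alpha<1$, \eqref{small} and \eqref{lower} give
\[
f_l(x)\le2DA\eta+c\,\frac{\alpha-a_l}{1-e^\delta a_l}\le\frac{1-\alpha}2\,c+\alpha c<c.
\]
This proves \eqref{marg}.

\smallskip
\noindent\textbf{Step 5. Comparison with a valid procedure.}
By \eqref{marg} and Lemma~\ref{fill}, for each $I$ there is a function $\gamma_I\ge0$, positive on $\{q_I>1\}$, such that $c_I^{-1}\sum_{i\in I}\lambda_{I,i}+\gamma_I$ is the density of a law in $\mathcal U_I$.

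Let $\phi$ be valid. At $p$, it rejects some hypothesis in $I$ with probability at least $\max_{i\in I}\phi_i(p)$. Validity under the law just constructed, together with \eqref{tight}, yields
\[
\sum_{i\in I}\int(\phi_i-\phi_i^*)\lambda_{I,i}\le-c_I\int\gamma_I\max_{i\in I}\phi_i.
\]
By \eqref{closure} and \eqref{dual}, $(\phi_i-\phi_i^*)(u_i-\sum_{I\ni i}\lambda_{I,i})\le0$ a.e. Therefore
\begin{align*}
\Pow_\Pi(\phi)-\Pow_\Pi(\phi^*)&\le\sum_I\sum_{i\in I}\int(\phi_i-\phi_i^*)\lambda_{I,i}\\
&\le-\sum_Ic_I\int\gamma_I\max_{i\in I}\phi_i\ \le\ 0.
\end{align*}
If the two powers are equal, then $\phi_i=0$ a.e.\ on $\bigcup_{I\ni i}\{q_I>1\}=\{\phi_i^*=0\}$, so $\phi\le\phi^*$ a.e. By (C3) with $I=\{i\}$, each $u_i$ is strictly positive. Equality of the powers then forces $\phi=\phi^*$ a.e. \hfill$\square$

\subsection{Proof of Theorem \ref{wapthm}}

We make the events $\{P_j\le a_j^I\}$, $j\in I$, disjoint, as in the sharpness arguments of \citet{lr} and \citet{liguo}. We also arrange that the small null $p$-value precedes the others in the raw ordering, and leave room for additional mass on $\{q_I>1\}$. Fix $I$ and $i\in I$, and write $a_l=a_l^I$.

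\smallskip
\noindent\textbf{Part (i).}
Put $\sigma=\sqrt\alpha$. For each $j\in I$, give total mass $a_j$ to the following absolutely continuous law. Let $P_j$ be uniform on $(0,a_j)$. Given $P_j$, generate the other coordinates independently, with $P_k$ uniform on $(0,\min\{P_j,a_*\})$ for $k\notin I$, and
\[
P_l=a_l+\frac1\sigma\Big(P_j+\sum_{k\in I\setminus\{l\},\ k<j}a_k\Big)+\xi_l,\qquad l\in I\setminus\{j\},
\]
where $\xi_l$ is uniform on $(0,1-\sigma)$. Then
\[
\max\{a_l,P_j\}<P_l<a_l+(\alpha-a_l)/\sigma+1-\sigma<1.
\]
So WAP rejects all hypotheses outside $I$ and then rejects $H_j$.

Sum these measures over $j\in I$; the total mass is $\alpha$. For $l\in I$, the $l$th marginal density is $1$ on $(0,a_l)$. As $j$ ranges over $I\setminus\{l\}$, the quantity in parentheses is distributed as Lebesgue measure on $(0,\alpha-a_l)$. After division by $\sigma$ and addition of independent noise, the marginal density on $(a_l,1)$ is therefore at most $\sigma$.

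We may thus add $(1-\sigma)$ times Lebesgue measure on $\{q_I>1\}$ and complete the result to a law in $\mathcal U_I$ by Lemma~\ref{fill}. Under this law, a procedure with $\phi\ge\phi^{\rm WAP}$ a.e.\ has FWER at least
\[
\alpha+(1-\sigma)\int_{\{q_I>1\}}\phi_i.
\]
Validity forces $\phi_i=0$ a.e.\ on $\{q_I>1\}$. Since this holds for every $I\ni i$, \eqref{closure} gives $\phi_i\le\phi_i^*$ a.e.

\smallskip
\noindent\textbf{Part (ii).}
Let $q_I(p)>1$, and put $\varepsilon=\min\{1-\alpha,\min_{l\in I}(p_l-a_l)\}>0$. For each $j\in I$, place mass $a_j$ at the point equal to $0$ outside $I$, to $a_j$ in coordinate $j$, and to $1$ on $I\setminus\{j\}$. WAP rejects $H_j$ there. Place mass $\varepsilon$ at $p$ and the remaining mass at $(1,\ldots,1)$. Each $P_l$, $l\in I$, is super-uniform because $a_l+\varepsilon\le p_l$. The FWER is at least $\alpha+\varepsilon\phi_i(p)$, so $\phi_i(p)=0$, as required.

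\smallskip
\noindent\textbf{Part (iii).}
Raising $a_j^I$ produces a procedure that contains WAP. It rejects $H_j$ on the nonempty open set where $p_k<a_*$ for $k\notin I$, where $p_j<1$ lies strictly between the old and new critical values, and where $p_l>\max\{p_j,\alpha\}$ for $l\in I\setminus\{j\}$. On this set $q_I>1$, so WHP does not reject $H_j$. By part (i), the new procedure is not valid. \hfill$\square$

\begin{thebibliography}{99}

\bibitem[Benjamini and Hochberg(1997)]{bh}
Y. Benjamini and Y. Hochberg. Multiple hypotheses testing with weights. \emph{Scandinavian Journal of Statistics}, 24:407--418, 1997.

\bibitem[Bretz et al.(2009)]{bretz}
F. Bretz, W. Maurer, W. Brannath, and M. Posch. A graphical approach to sequentially rejective multiple test procedures. \emph{Statistics in Medicine}, 28:586--604, 2009.

\bibitem[Cohen and Sackrowitz(2005)]{cs}
A. Cohen and H. B. Sackrowitz. Decision theory results for one-sided multiple comparison procedures. \emph{Annals of Statistics}, 33:126--144, 2005.

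\bibitem[Dubey and Huo(2026)]{dubey}
P. Dubey and X. Huo. Optimal multiple testing under family-wise error control: elementary symmetric polynomials and a scalable algorithm. arXiv:2604.10986, 2026.

\bibitem[Goeman et al.(2021)]{ghs}
J. J. Goeman, J. Hemerik, and A. Solari. Only closed testing procedures are admissible for controlling false discovery proportions. \emph{Annals of Statistics}, 49:1218--1238, 2021.

\bibitem[Gordon(2011)]{gordon}
A. Y. Gordon. A new optimality property of the Holm step-down procedure. \emph{Statistical Methodology}, 8:129--135, 2011.

\bibitem[Gordon and Salzman(2008)]{gs}
A. Y. Gordon and P. Salzman. Optimality of the Holm procedure among general step-down multiple testing procedures. \emph{Statistics \& Probability Letters}, 78:1878--1884, 2008.

\bibitem[Hemerik(2026)]{hemerik}
J. Hemerik. Multiple testing. arXiv:2606.26781, 2026.

\bibitem[Holm(1979)]{holm}
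S. Holm. A simple sequentially rejective multiple test procedure. \emph{Scandinavian Journal of Statistics}, 6:65--70, 1979.

\bibitem[Lehmann and Romano(2005)]{lr}
E. L. Lehmann and J. P. Romano. Generalizations of the familywise error rate. \emph{Annals of Statistics}, 33:1138--1154, 2005.

\bibitem[Lehmann et al.(2005)]{lrs}
E. L. Lehmann, J. P. Romano, and J. P. Shaffer. On optimality of stepdown and stepup multiple test procedures. \emph{Annals of Statistics}, 33:1084--1108, 2005.

\bibitem[Lehmann and Stein(1948)]{ls}
E. L. Lehmann and C. Stein. Most powerful tests of composite hypotheses. I. Normal distributions. \emph{Annals of Mathematical Statistics}, 19:495--516, 1948.

\bibitem[Li and Guo(2026)]{liguo}
B. Li and W. Guo. Weighted Holm procedures: theory, properties, and recommendations. arXiv:2604.20016, 2026.

\bibitem[Rosset et al.(2022)]{rosset}
S. Rosset, R. Heller, A. Painsky, and E. Aharoni. Optimal and maximin procedures for multiple testing problems. \emph{Journal of the Royal Statistical Society, Series B}, 84:1105--1128, 2022.

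\bibitem[Spj{\o}tvoll(1972)]{spjotvoll}
E. Spj{\o}tvoll. On the optimality of some multiple comparison procedures. \emph{Annals of Mathematical Statistics}, 43:398--411, 1972.

\bibitem[Sun and Wang(2026)]{sunwang}
L. Sun and R. Wang. Admissibility and complete classes for false discovery rate control with e-values. arXiv:2607.14380, 2026.

\bibitem[Vovk et al.(2022)]{vww}
V. Vovk, B. Wang, and R. Wang. Admissible ways of merging $p$-values under arbitrary dependence. \emph{Annals of Statistics}, 50:351--375, 2022.

\bibitem[Westfall and Krishen(2001)]{wk}
P. H. Westfall and A. Krishen. Optimally weighted, fixed sequence and gatekeeper multiple testing procedures. \emph{Journal of Statistical Planning and Inference}, 99:25--40, 2001.

\end{thebibliography}

\end{document}
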